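# The Price of Convexity in Forecasting via Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexification method forecasts a mean field game by minimizing a weighted Tikhonov functional that is convex on a ball of a large radius $R$. We show that this convexity limits the accuracy of the forecast. Consider the quadratic system on a cube, with nonzero constant coefficients, and any solution of unit mass that is smooth after even reflection. For each large $R$ and each small noise level $\delta$, we construct data for which every such convex functional has an error of at least $\delta^{Ce^{-cRt}}$ on the time interval $(0,t)$. The weight may be any nonnegative integrable function of space and time, common to the two equations up to a factor $q\le\ln(1/\delta)$. An explicit weight attains an exponent of the same form, with other constants. In contrast, global minimizers of the unweighted functional have the exponent $1-t/T$ for every $R$, up to a logarithmic factor. We also prove that the functional of Klibanov, McGoff and Truong has no Hölder rate at all in this model, contrary to the rate $\sqrt\delta$ stated for it.

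## 1. Introduction

Mean Field Games (MFGs), introduced by Lasry and Lions [13] and by Huang, Malhamé and Caines [6], describe large populations of rational agents. Klibanov, McGoff and Truong [10] proposed to forecast public sentiments by solving the MFG system from initial data for both of its unknowns. Their method was later applied to real data [3]. We ask how accurate a method of this type can be, if its weight and its parameters are chosen in the best possible way.

The system for the pair $z=(u,m)$, formed by the value function and the density, is

$$
\begin{aligned}
L_1(z)&=u_t+\Delta u-\frac r2|\nabla u|^2+\int_\Omega K(x,x')m(x',t)\,dx'=0,\\
L_2(z)&=m_t-\Delta m-\operatorname{div}(rm\nabla u)=0
\end{aligned}
\tag{1.1}
$$

in $Q_T=\Omega\times(0,T)$, with zero Neumann conditions. We take $\Omega=(0,\pi)^n$. The pair $z(\cdot,0)$ is known with an error $\delta$, and one looks for $z$ in $Q_{\gamma T}$, where $\gamma\in(0,1)$. Consider the functionals

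$$
J(z)=\int_{Q_T}w\left[L_1(z)^2+qL_2(z)^2\right]dxdt+\alpha\|z\|^2_{H^k(Q_T)},\qquad k=\Big\lfloor\frac{n+1}2\Big\rfloor+4,
\tag{1.2}
$$

where

$$
0\le w\in L_1(Q_T),\qquad 0\le q\le\ln(1/\delta),\qquad \alpha>0.
\tag{1.3}
$$

Let $B(R)$ be the set of pairs that satisfy the given initial and boundary conditions and have norm at most $R$.

**Definition 1.1.** A functional (1.2), (1.3) is a *convexification functional of radius $R$* if it is convex on $B(R)$.

Our results, all for sufficiently small $\delta$, are the following.

1. **Lower bound (Theorem 5.1).** Let $r$ and $K$ be nonzero constants. Let $z^*$ be any smooth solution in the sense of section 2, and let $R$ be large. There are noisy data for which the minimizers of *all* convexification functionals of radius $R$ have errors at least
$$\delta^{\,6k\exp(-c_1R\gamma T)}.$$
The data are chosen first. Hence $w$, $q$ and $\alpha$ may depend on the data, and even on $z^*$.

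2. **Sharpness (Theorem 6.3).** For $r\in C^2$, bounded $K$ and $R\ge1$, an explicit convexification functional recovers every solution of norm less than $R$ with an error at most
$$\delta^{\,(1-\gamma)\exp(-c_2R\gamma T)}.$$

3. **The functional of [10] (Theorem 7.1).** In the model of item 1, its minimizers have no Hölder rate on any $Q_{\gamma T}$. Thus the estimate $C\sqrt\delta$ in [10, Theorem 6.1] is incorrect. The convexity theorem of [10] is not affected.

The numbers $c_1,c_2>0$ do not depend on $R$, $\gamma$ or $z^*$. The loss in item 1 is not a feature of the forecasting problem itself. For constant $r\ne0$, a classical argument shows that global minimizers of the unweighted functional have errors $O(\delta^{1-\gamma}\sqrt{\ln(1/\delta)})$ for every $R$ (Proposition 7.2). Recall that $1-\gamma$ is the optimal exponent for the heat equation with reversed time [16].

Convexification goes back to Klibanov and Ioussoupova [7]. It was developed for quasilinear Cauchy problems in [2] and for MFGs in, e.g., [9, 10]. Hölder stability of the forecasting problem, with an exponent depending on a priori bounds, was proved in [8]. Besides [10], the closest work is that of Klibanov and Yagola [11]. They convexified parabolic equations with reversed time using a weight like the one in [10], and they noted that their estimates lie between Hölder and logarithmic ones. These works bound the error from above for a particular weight. We know of no earlier lower bound that covers all weights.

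Several of our tools are borrowed. Necessary conditions for Carleman estimates are traditionally found by testing with oscillating functions [5, Chapter VIII]. Passing through a long sequence of Fourier modes is the device of the counterexamples of Pliś [15] and Meshkov [14]. The series in Lemma 3.2 is a version of Tikhonov's series [17], used with Gevrey functions as in [12]. For the Hopf–Cole transformation in MFGs see [4]. Double exponential weights in time are standard in stability theory [18]. The main new steps are the derivation of a Carleman estimate from convexity alone, and its conversion into a lower bound for the error of the actual minimizer.

We work with real functions throughout. Section 2 fixes the setting, and section 3 constructs test functions. Section 4 derives the Carleman estimate. The lower bound is proved in section 5 and the upper bound in section 6. Section 7 treats the functional of [10] and the unweighted functional.

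## 2. Statement of the Problem

Denote $P=\partial_t+\Delta$ and $\ell=\ln(1/\delta)$, and let $\mathcal K$ be the integral operator in (1.1). Let $H$ be the space of pairs in $H^k(Q_T)\times H^k(Q_T)$ with zero normal derivatives on $\partial\Omega\times(0,T)$. Its norm is given by
$$\|z\|^2=\sum_{|a|\le k}\|\partial^az\|^2_{L_2(Q_T)},$$
and $[\cdot,\cdot]$ is its scalar product. We have $H^k\subset C^3$ and $H^{k-1}\subset C^2$. Functions of $x$ are also regarded as functions on $Q_T$ that do not depend on $t$.

Let $z^*=(u^*,m^*)\in H$ solve (1.1), and let $z_0^*=(u_0^*,m_0^*)=z^*(\cdot,0)$. *Data with the noise level $\delta$* are a pair $z_0=(u_0(x),m_0(x))\in H$ with $\|z_0-z_0^*\|_{H^k(\Omega)}<\delta$. Then

$$
B(R)=\{z\in H:\ z(\cdot,0)=z_0,\ \|z\|\le R\}.
$$

Balls centered at $z_0$ are also used in [10]. To cover both cases, we call

$$
\mathcal S=\{z\in H:\ z(\cdot,0)=z_0,\ \|z-\vartheta z_0\|\le R_1\}
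\tag{2.1}
$$

a *search set* if $\vartheta\in\{0,1\}$ and $R_1>\|z^*-\vartheta z_0^*\|$ are fixed independently of $\delta$. Since $H$ is compactly embedded in $C^2$, the functional $J$ attains its minimum on each nonempty set (2.1).

**Accuracy Problem.** Find how large $\theta$ can be if the minimizer $\hat z$ of a convexification functional of radius $R$ is to satisfy $\|\hat z-z^*\|_{H^{1,0}(Q_{\gamma T})}\le C\delta^\theta$ for all data with the noise level $\delta$.

Here the $H^{1,0}$ norm is the $L_2$ norm of a function together with its spatial gradient. Our lower bounds hold even in $L_2$.

Let $\mathcal G$ be the set of functions in $C^\infty(\mathbb R^n\times[0,T])$ that are even and $2\pi$-periodic in each $x_i$. They satisfy the Neumann condition. We call $z^*$ a *smooth solution* if $u^*,m^*\in\mathcal G$ and $\int_\Omega m^*dx=1$. In sections 3–5 we assume that

$$
r\text{ and }K\text{ are nonzero constants, and }z^*\text{ is a smooth solution.}
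\tag{2.2}
$$

The coefficients $r=-1$, $K=\pm1$ of the numerical tests in [10] are of this type. The simplest smooth solution is $u^*=-Kt$, $m^*=\pi^{-n}$.

We will use the second derivative of $J$. For $y=(h,p)\in H$,

$$
\begin{aligned}
\tfrac12J''(z)(y,y)={}&\int_{Q_T}w\left[(L_1'y)^2-rL_1(z)|\nabla h|^2\right]\\
&+q\int_{Q_T}w\left[(L_2'y)^2-2L_2(z)\operatorname{div}(rp\nabla h)\right]+\alpha\|y\|^2,
\end{aligned}
\tag{2.3}
$$

where

$$
L_1'y=Ph-r\nabla u\cdot\nabla h+\mathcal Kp,\qquad
L_2'y=p_t-\Delta p-\operatorname{div}(rp\nabla u+rm\nabla h).
$$

Below, the constants $C$ and the terms $O(\cdot)$, $o(\cdot)$ as $\delta\to0$ may depend on the coefficients, $n$, $T$, $z^*$, $R$, $\gamma$ and $R_1$. They never depend on $w$, $q$ or $\alpha$, and $C$ does not depend on $\delta$.

## 3. Test Functions

### 3.1. The Hopf–Cole transformation

If $\int_\Omega m\,dx=1$ for all $t$, then differentiation gives

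$$
P\big(e^{-r(u+Kt)/2}\big)=-\frac r2\,e^{-r(u+Kt)/2}L_1(u,m).
\tag{3.1}
$$

In particular, the positive function $\psi=e^{-r(u^*+Kt)/2}$ satisfies $P\psi=0$. For $g\in\mathcal G$ denote $|g|_*=\|g\|_{C^{2k+1}(\overline Q_T)}$.

**Lemma 3.1.** *Let $u,h\in\mathcal G$ and $|u-u^*|_*\le1$. The solution $p\in\mathcal G$ of*

$$
p_t-\Delta p=r\operatorname{div}(p\nabla u+m^*\nabla h),\qquad p(\cdot,0)=0,
\tag{3.2}
$$

*satisfies $\int_\Omega p\,dx=0$ and $\|p\|_{H^k(Q_T)}\le C|h|_*$.*

*Proof.* This is a forward parabolic equation with smooth coefficients on the torus. Its solution is smooth, is even by uniqueness, and has zero mean. With norms taken on the torus, the energy estimate gives
$$\frac d{dt}\|p\|^2_{H^{2k}}\le r^2\|p\nabla u+m^*\nabla h\|^2_{H^{2k}}\le C\big(\|p\|^2_{H^{2k}}+|h|_*^2\big).$$
Hence $\sup_t\|p\|_{H^{2k}}\le C|h|_*$. Differentiating (3.2) in $t$, we obtain by induction $\sup_t\|\partial_t^ap\|_{H^{2k-2a}}\le C|h|_*$ for $0\le a\le k$. $\square$

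For $g\in\mathcal G$ with small $|g|_*$, put
$$h=-\frac2r\ln\Big(1+\frac g\psi\Big).$$
Solve (3.2) with $u=u^*+h$, and denote $Z(g)=(u^*+h,\,m^*+p)$. By (3.1) and Lemma 3.1,

$$
L_1(Z(g))=-\frac2r\,\frac{Pg}{\psi+g},\qquad L_2(Z(g))=0,\qquad \|Z(g)-z^*\|\le C|g|_*.
\tag{3.3}
$$

### 3.2. Switching a mode on and off

An arbitrary weight may concentrate near the planes on which the gradient of a Fourier mode vanishes. We therefore need to switch a mode on without creating any residual near such planes.

**Lemma 3.2.** *Let $j,j'\ge1$ be integers, and let $I\subset[0,T]$ be a closed interval with $j'^2|I|\ge1$. There is $g\in\mathcal G$ that vanishes before $I$, equals $e^{j^2t}\cos jx_1$ after $I$, and satisfies*

$$
|Pg|\le\frac{A_0}{|I|}\,e^{j^2t}\,\mathbf 1_{\{t\in I,\ |\sin j'x_1|\ge1/2\}},
\tag{3.4}
$$

*where $A_0\ge1$ is an absolute constant. Its derivatives of orders up to $2k+1$ are bounded by $C(j+j')^{4k+2}e^{j^2t}$.*

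We say that $g$ *switches the mode on* in $(I,j')$. The function $e^{j^2t}\cos jx_1-g$ *switches it off* and obeys the same bounds.

*Proof.* Write $x$ for $x_1$. Rescaling a fixed Gevrey function of order $3/2$, we obtain $\chi(t)$ that equals $0$ before $I$, equals $1$ after $I$, and satisfies
$$|\chi^{(l)}|\le(C_0/|I|)^l\,(l!)^{3/2},\qquad l\ge0,$$
with an absolute constant $C_0$.

Let $x_*$ be any zero of $\sin j'x$. On the cell $|x-x_*|<\pi/(2j')$ define

$$
\Phi_0=\cos jx,\qquad \Phi_l(x)=-\int_{x_*}^x\frac{\sin j(x-\xi)}j\,\Phi_{l-1}(\xi)\,d\xi,\qquad Y=\sum_{l\ge1}\chi^{(l)}(t)\Phi_l(x).
$$

Then $\Phi_l''+j^2\Phi_l=-\Phi_{l-1}$. By induction, for $l\ge1$,
$$|\Phi_l|\le\frac{|x-x_*|^{2l}}{(2l)!},\qquad|\Phi_l'|\le\frac{|x-x_*|^{2l-1}}{(2l-1)!}.$$
The series $\sum_l M^l((l+a)!)^{3/2}/(2l-1)!$ converges for all $M$ and $a$. Since $j'^2|I|\ge1$, we may differentiate $Y$ term by term and obtain

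$$
j'^2|\partial_t^aY|+j'|\partial_t^aY_x|\le C_a|I|^{-a-1},\qquad Y_t+j^2Y+Y_{xx}=-\chi'\cos jx,
\tag{3.5}
$$

where $C_a$ depends only on $a$.

Fix an even function $\omega_0\in C_0^\infty(-1,1)$ that equals $1$ on $[-1/2,1/2]$. Put
$$\omega(x)=\omega_0(\sin j'x),\qquad g=e^{j^2t}\big(\chi\cos jx+\omega Y\big).$$
Since $\omega$ vanishes near the ends of the cells, $g$ is smooth. The construction preserves evenness and $2\pi$-periodicity. By (3.5),
$$Pg=e^{j^2t}\big[(1-\omega)\chi'\cos jx+2\omega'Y_x+\omega''Y\big],$$
which gives (3.4). The bounds for the derivatives follow from (3.5), where the equation is used to reduce the order in $x$. $\square$

## 4. The Carleman Estimate Implied by Convexity

### 4.1. The estimate

Denote

$$
\tau=\|t\|_{H^k(Q_T)}=\big(\pi^n(T+T^3/3)\big)^{1/2},\qquad \rho=\frac{|r|R}{3\tau}.
$$

On a smaller ball, convexity improves itself by a term proportional to $R$.

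**Lemma 4.1.** *Let $J$ be convex on $B(R)$. Then:*

1. *The functional $J(z)-\rho\int_{Q_T}w|\nabla u|^2$ is convex on $B(2R/3)$.*
2. *If $z\in B(R/3)$, $\hat z\in B(R)$ and $J(\hat z)\le J(z)$, then*
$$
\rho\int_{Q_T}w|\nabla(\hat u-u)|^2\le16J(z).
\tag{4.1}
$$

*Proof.* Let $\sigma=\rho/r$. Adding $\sigma t$ to $u$ preserves the initial and boundary conditions and maps $B(2R/3)$ into $B(R)$. It adds $\sigma$ to $L_1$ and does not change $L_2$. Hence
$$J(u+\sigma t,m)=J(u,m)-\rho\int_{Q_T}w|\nabla u|^2+\text{an affine functional of }(u,m).$$
The left hand side is convex on $B(2R/3)$, which proves the first claim.

Let $F(\xi)=J(z+\xi(\hat z-z))$, and let $X$ be the left hand side of (4.1). By convexity, $0\le F\le J(z)$ on $[0,1]$. For $\xi\le1/2$ the point $z+\xi(\hat z-z)$ lies in $B(2R/3)$. Therefore $F(\xi)-X\xi^2$ is convex on $[0,1/2]$, and
$$X/8\le F(0)-2F(1/4)+F(1/2)\le2J(z).\qquad\square$$

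**Theorem 4.2 (a Carleman estimate).** *Assume (2.2). Let $\|z^*\|<R/3$, let $s\in(0,T)$ be fixed, and let $\delta$ be sufficiently small. If $J$ is convex on $B(R)$, then every $g\in\mathcal G$ that vanishes for $t\le s$ satisfies*

$$
\rho\int_{Q_T}w\Big|\nabla\frac g\psi\Big|^2\le\int_{Q_T}w\,\frac{(Pg)^2}{\psi^2}+C\alpha|g|_*^2.
\tag{4.2}
$$

*Proof.* Take a smooth function $\chi_0(t)$ with $\chi_0(0)=1$ and $\chi_0=0$ for $t\ge s$. For small $\delta$, the pair $z^\circ=z^*+\chi_0(z_0-z_0^*)$ belongs to $B(R/3)$.

Put $h=g/\psi$, and solve (3.2) with $u=u^*$. The pair $y=(h,p)$ vanishes for $t\le s$, and $\|y\|\le C|g|_*$. For $t\ge s$ we have $z^\circ=z^*$, so both residuals $L_1(z^\circ)$, $L_2(z^\circ)$ vanish there. Also, $L_2'y=0$ and $\mathcal Kp=0$. Since $-r\nabla u^*=2\nabla\psi/\psi$ and $P\psi=0$, we have $L_1'y=Pg/\psi$.

By Lemma 4.1, $\frac12J''(z^\circ)(y,y)\ge\rho\int w|\nabla h|^2$. Now (2.3) gives (4.2). $\square$

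### 4.2. An informal explanation of the loss of accuracy

This subsection is not used in the proofs. Suppose that $w=e^{-2\phi(t)}$. At the time $t$, the minimizer retains roughly those Fourier modes whose eigenvalues are below $\phi'(t)$. The noise stays small up to an early time $s$ only if $\phi'(s)\lesssim\ell/s$.

Estimate (4.2) then forces $\phi'$ to decay like $e^{-c\rho t}$, and it forces $w(T)\lesssim\alpha$. So near the time $\gamma T$ the ratio $w/\alpha$ is at most a very small power of $1/\delta$. However, the regularization term displaces the minimizer by about $\alpha/w$.

## 5. The Lower Bound for the Error of the Minimizer

Denote
$$A=2e^3A_0,\qquad c_1=\frac{|r|}{6000A^2\tau}.$$
Thus $c_1$ depends only on $r$, $n$ and $T$.

**Theorem 5.1 (the central result).** *Assume (2.2). Let $\gamma\in(0,1)$, and let*

$$
R>3\|z^*\|,\qquad c_1R>\max\{1,\,1/(\gamma T)\}.
\tag{5.1}
$$

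*Let $\mathcal S$ be $B(R)$ or another search set contained in $B(R)$. For every sufficiently small $\delta$ there are data $z_0$ with the noise level $\delta$, and with $m_0=m_0^*$, that have the following property. For all $w,q,\alpha$ as in (1.3) such that $J$ is convex on $B(R)$, every minimizer $\hat z$ of $J$ on $\mathcal S$ satisfies*

$$
\|\hat z-z^*\|_{L_2(Q_{\gamma T})}\ge\delta^{\,6k\exp(-c_1R\gamma T)}.
\tag{5.2}
$$

Denote $\mathcal E=\|\hat z-z^*\|_{C^2(\overline Q_{\gamma T})}$. The set $\mathcal S$ is bounded in $H^k$. Hence the embedding $H^{k-1}\subset C^2$ and interpolation give

$$
\mathcal E\le C\|\hat z-z^*\|_{L_2(Q_{\gamma T})}^{1/k}.
\tag{5.3}
$$

We first estimate the displacement caused by the regularization term. This does not require convexity.

**Lemma 5.2.** *Assume (2.2). Let $U\subset Q_{\gamma T}$ be a fixed open ball, and let $\hat z$ minimize $J$ on a search set. There are $\epsilon_0,C>0$, depending also on $U$, such that if $\delta,\mathcal E\le\epsilon_0$, then*

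$$
\alpha\le C(1+q)\,\mathcal E\int_Uw.
\tag{5.4}
$$

*Proof.* Let $\Lambda=\sum_{|a|\le k}(-1)^{|a|}\partial^{2a}$. The formula $\psi(\cdot,t)=e^{(T-t)\Delta}\psi(\cdot,T)$ extends $\psi$ to a real analytic function on $\mathbb R^n\times(-\infty,T)$. This function has bounded derivatives and a positive lower bound. We extend $u^*=-Kt-(2/r)\ln\psi$ accordingly.

For each $\xi\in[0,1]$, the function $\Lambda(u^*-\xi u_0^*)$ is analytic and equals $-Kt+O(1)$ as $t\to-\infty$. Since $K\ne0$, it does not vanish identically in $U$. So these functions form a segment in $L_2(U)$ that does not contain zero. Separating this segment from zero and using the density of $C_0^\infty(U)$, we find $\zeta\in C_0^\infty(U)$ such that
$$\int_U(u^*-\xi u_0^*)\Lambda\zeta\le-2\qquad\text{for }\xi=0,1.$$

Let $y=(\zeta,0)$. For small $\delta$ and $\mathcal E$,
$$[\hat z-\xi z_0,y]=\int_U(\hat u-\xi u_0)\Lambda\zeta\le-1\qquad\text{for }\xi=0,1.$$
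Hence $\hat z+\sigma y\in\mathcal S$ for small $\sigma>0$. Therefore

$$
0\le\tfrac12J'(\hat z)y\le\int_{Q_T}w\big[L_1(\hat z)L_1'y+qL_2(\hat z)L_2'y\big]-\alpha.
$$

The functions $L_i'y$ are bounded by $C$ and are supported in $U$. Also, $|L_i(\hat z)|\le C\mathcal E$ in $U$. This proves (5.4). $\square$

*Proof of Theorem 5.1.* Put $D=\lfloor\sqrt{2c_1R}\rfloor\ge1$, $\beta=2D^2$ and $s=1/\beta$. Since $\rho=2000A^2c_1R$, condition (5.1) gives

$$
\rho\ge1000A^2D^2,\qquad\beta\ge c_1R,\qquad s<\gamma T.
\tag{5.5}
$$

**Step 1. A sequence of decreasing frequencies.** As long as $j_i>0$, define

$$
j_0=\Big\lfloor\sqrt{\beta(\ell-\ell^{3/4})}\Big\rfloor,\qquad j_i=j_0-iD,\qquad t_i=s+D^{-2}\ln\frac{j_0}{j_i}.
$$

Let $N$ be the largest index with $t_{N+1}\le T$, and let $I_i=[t_i,t_{i+1}]$. Uniformly in $0\le i\le N$, the numbers $j_i$ are of the order $\sqrt\ell$, and

$$
|I_i|=\frac{1+o(1)}{Dj_i}.
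\tag{5.6}
$$

Also, $t_{N+1}\to T$.

Let $\varepsilon=\delta\ell^{-k}$. Let $\Psi$ be the continuous function on $[s,T]$ with $\Psi(s)=\ln\varepsilon+j_0^2s$ that has the slope $j_i^2$ on $I_i$ and the slope $j_N^2$ on $[t_{N+1},T]$. Since $j_i^2=j_0^2e^{-\beta(t_i-s)}$ and $\beta s=1$, we have

$$
\Psi'(t)=(1+o(1))\,\ell\beta e^{1-\beta t},\qquad\Psi=-\ell^{3/4}+O(\ell^{1/2})\ \text{ on }I_0\cup I_1.
\tag{5.7}
$$

In particular, $\Psi$ increases, and $\Psi(T)>0$ for small $\delta$.

Let $\Psi_i$ be the affine function that coincides with $\Psi$ on $I_i$. By (5.6), on the neighboring intervals $I_{i\pm1}$ we have

$$
|\Psi_i-\Psi|\le|j_i^2-j_{i\pm1}^2|\,|I_{i\pm1}|=2+o(1)\le3.
\tag{5.8}
$$

Using Lemma 3.2, define $g_i\in\mathcal G$ by modifying the mode $e^{\Psi_i(t)}\cos j_ix_1$ as follows. If $i\ge1$, switch it on in $(I_{i-1},j_{i-1})$. If $i<N$, switch it off in $(I_{i+1},j_{i+1})$. The lemma applies by (5.6). Denote
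$$E_i=\{(x,t)\in\Omega\times I_i:\ |\sin j_ix_1|\ge1/2\},\qquad E_{-1}=E_{N+1}=\emptyset.$$
By Lemma 3.2 and (5.6)–(5.8),

$$
|Pg_i|\le ADj_i\,e^\Psi\,\mathbf 1_{E_{i-1}\cup E_{i+1}},\qquad|g_i|_*\le\ell^Ce^{\Psi(T)},\qquad|g_0|_*\le\ell^Ce^{\Psi(t_2)}\to0.
\tag{5.9}
$$

On $I_i$ the mode is unchanged. Hence

$$
\Big|\nabla\frac{g_i}\psi\Big|\ge\Big(\frac{j_i}2-C\Big)\frac{e^\Psi}\psi\ge\frac{j_ie^\Psi}{3\psi}\qquad\text{in }E_i.
\tag{5.10}
$$

**Step 2. The data.** Let $z_0$ be the initial value of $Z(g_0)$, that is,

$$
u_0=u_0^*-\frac2r\ln\Big(1+\frac{\varepsilon\cos j_0x_1}{\psi(x,0)}\Big),\qquad m_0=m_0^*.
\tag{5.11}
$$

Then $\|z_0-z_0^*\|_{H^k(\Omega)}\le C\varepsilon j_0^k<\delta$. By (3.3) and (5.9), $Z(g_0)\to z^*$ in $H$. Thus $Z(g_0)\in B(R/3)\cap\mathcal S$ for small $\delta$.

Now let $J$ be convex on $B(R)$, and suppose that a minimizer $\hat z$ violates (5.2). By (5.3) and (5.5),

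$$
\mathcal E\le C\delta^{\,6\exp(-\beta\gamma T)}.
\tag{5.12}
$$

For $0\le i\le N$ introduce the finite numbers
$$G_i=\int_{E_i}w\,\psi^{-2}e^{2\Psi},$$
and put $G_{-1}=G_{N+1}=0$.

**Step 3. Estimate of $G_0$.** Write $Z(g_0)=(u,m)$. By (5.9) and (5.10),
$$|\nabla(u-u^*)|\ge(1-o(1))\frac{2j_0e^\Psi}{3|r|\psi}\qquad\text{in }E_0.$$
By (5.7) and (5.12), $\mathcal E=o(e^\Psi)$ on $I_0$. Hence
$$|\nabla(\hat u-u)|\ge\frac{j_0e^\Psi}{2|r|\psi}\qquad\text{in }E_0.$$
On the other hand, (3.3) and (5.9) give
$$J(Z(g_0))\le5r^{-2}A^2D^2j_0^2\,G_1+\alpha R^2.$$
Since $J(\hat z)\le J(Z(g_0))$, estimate (4.1) applies and yields

$$
\rho G_0\le320A^2D^2G_1+C\alpha.
\tag{5.13}
$$

**Step 4. Estimate of all $G_i$.** For $1\le i\le N$, the function $g_i$ vanishes for $t\le s$. Substituting it into (4.2) and using (5.9) and (5.10), we obtain

$$
\frac\rho9\,G_i\le A^2D^2(G_{i-1}+G_{i+1})+\alpha\ell^Ce^{2\Psi(T)}.
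\tag{5.14}
$$

By (5.5), inequalities (5.13) and (5.14) imply
$$3G_i\le G_{i-1}+G_{i+1}+\alpha\ell^Ce^{2\Psi(T)},\qquad0\le i\le N.$$
Taking the index at which $G_i$ is largest, we conclude that

$$
\max_iG_i\le\alpha\ell^Ce^{2\Psi(T)}.
\tag{5.15}
$$

**Step 5. Estimate of the weight in a fixed ball.** Since $2e<6$, we can fix $t_*\in(s,\gamma T)$ such that

$$
2e^{1-\beta t_*}<6e^{-\beta\gamma T}.
\tag{5.16}
$$

For each $t$, the function $e^t\cos x_1/\psi$ changes sign in $\Omega$. So there is an open ball $U$, with $\overline U\subset\Omega\times(t_*,\gamma T)$, in which the norm of its spatial gradient has a positive lower bound. This ball does not depend on $\delta$.

Choose $i$ with $t_*\in I_i$. For small $\delta$, the ball $U$ lies in $\{t>t_{i+1}\}$. Let $g$ switch on the mode $e^t\cos x_1$ in $(I_i,j_i)$. Then $|Pg|\le\ell^C\mathbf 1_{E_i}$ and $|g|_*\le\ell^C$. By (4.2) and (5.15),
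$$\int_Uw\le\ell^C\big(e^{-2\Psi(t_i)}G_i+\alpha\big)\le\alpha\ell^Ce^{2(\Psi(T)-\Psi(t_i))}.$$
By (5.7),
$$\Psi(T)-\Psi(t_i)=(1+o(1))\,\ell\big(e^{1-\beta t_*}-e^{1-\beta T}\big)\le\ell e^{1-\beta t_*}.$$
Therefore

$$
\int_Uw\le\alpha\ell^C\delta^{-2\exp(1-\beta t_*)}.
\tag{5.17}
$$

**Step 6. Conclusion.** Substitute (5.12), (5.17) and $q\le\ell$ into (5.4), and divide by $\alpha$. We obtain
$$1\le\ell^C\,\delta^{\,6\exp(-\beta\gamma T)-2\exp(1-\beta t_*)}.$$
By (5.16), this is false for small $\delta$. None of the smallness conditions on $\delta$ involved $w$, $q$ or $\alpha$. $\square$

## 6. Sharpness of the Exponential Loss

In this section we drop (2.2) and assume only that

$$
r\in C^2(\overline Q_T),\qquad K\in L_\infty(\Omega\times\Omega),\qquad R\ge1.
\tag{6.1}
$$

The argument follows the scheme of [10]. To obtain a linear dependence on $R$ in the exponent, we keep the drift inside the Carleman estimate.

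Let $\phi\in C^2[0,T]$ be such that $\mu=\phi'$ is positive and nonincreasing. Denote $\mu_T=\mu(T)$ and $\|f\|_\phi^2=\int_{Q_T}|f|^2e^{-2\phi}$.

**Lemma 6.1.** *Let $h,p\in C^2(\overline Q_T)$ vanish at $t=0$ and satisfy the Neumann condition. Let $b,F$ be $C^1$ vector fields tangent to $\partial\Omega$. Put $v=e^{-\phi}h$ and $Sv=\Delta v+\mu v$. Then, with $C_n$ depending only on $n$,*

$$
\begin{aligned}
\|Ph-b\cdot\nabla h\|_\phi^2\ge{}&\int_{Q_T}\Big[(Sv)^2-\mu'v^2-C_n\|\nabla b\|_\infty\big(\mu v^2+|\nabla v|^2\big)\Big]\\
&-\int_\Omega|\nabla v(x,T)|^2dx,
\end{aligned}
\tag{6.2}
$$

$$
\int_\Omega|\nabla v|^2dx\le2\mu\int_\Omega v^2dx+\frac1{4\mu}\int_\Omega(Sv)^2dx,
\tag{6.3}
$$

$$
\mu_T\|p\|_\phi^2+\|\nabla p\|_\phi^2\le\mu_T^{-1}\|p_t-\Delta p-\operatorname{div}F\|_\phi^2+\|F\|_\phi^2.
\tag{6.4}
$$

*Proof.* We have $e^{-\phi}(Ph-b\cdot\nabla h)=Sv+(v_t-b\cdot\nabla v)$. Square this identity and drop the square of the second term. Integration by parts gives the cross terms:

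$$
2\int_\Omega v_tSv=\frac d{dt}\int_\Omega\big(\mu v^2-|\nabla v|^2\big)-\mu'\int_\Omega v^2,
$$

$$
-2\int_\Omega(b\cdot\nabla v)Sv=\int_\Omega\Big[2\sum_{i,j}\partial_ib_j\,\partial_iv\,\partial_jv+(\operatorname{div}b)\big(\mu v^2-|\nabla v|^2\big)\Big].
$$

This proves (6.2). Estimate (6.3) follows from $\int|\nabla v|^2=\mu\int v^2-\int vSv$. To obtain (6.4), multiply $p_t-\Delta p-\operatorname{div}F$ by $2pe^{-2\phi}$, integrate by parts and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 6.2.** *Assume (6.1). There is $c_2>0$, depending only on $n,T,r,K$, and there is $\kappa\in(0,1)$, depending also on $R$, with the following property. Let $w=e^{-2\phi}$, and let*

$$
-\mu'\ge c_2R\mu,\qquad q\mu_T\le\kappa,\qquad q\mu_T^2\ge1/\kappa,\qquad w(T)\le\kappa\alpha.
\tag{6.5}
$$

*Then, for all $z\in B(R)$ and all $y\in H$ with $y(\cdot,0)=0$,*

$$
\tfrac12J''(z)(y,y)\ge q\big(\|y\|_\phi^2+\|\nabla y\|_\phi^2\big)+\frac\alpha2\|y\|^2.
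\tag{6.6}
$$

*Proof.* Let $b=r\nabla u$. The quadratic part of $rL_1(z)$ is $-r^2|\nabla u|^2/2\le0$. Hence there is $C_1\ge1$, independent of $R$, such that
$$rL_1(z)\le C_1R,\qquad C_n\|\nabla b\|_\infty\le C_1R\qquad\text{for }z\in B(R).$$
Put $c_2=64C_1$.

By (6.5), $\mu_T\ge\kappa^{-2}$ and $q\le1$. So we may assume that $\mu_T\ge4C_1R$. Multiply (6.3) by $16C_1R$, integrate in $t$, and combine the result with (6.2). We obtain
$$\|Ph-b\cdot\nabla h\|_\phi^2\ge8C_1R\big(\|h\|_\phi^2+\|\nabla h\|_\phi^2\big)-Cw(T)\|y\|^2.$$
Since $(L_1'y)^2\ge\frac12(Ph-b\cdot\nabla h)^2-(\mathcal Kp)^2$, the first term on the right hand side of (2.3) is at least
$$3\big(\|h\|_\phi^2+\|\nabla h\|_\phi^2\big)-C\|p\|_\phi^2-Cw(T)\|y\|^2.$$

In the second term of (2.3), integration by parts gives
$$-2\int_{Q_T}wL_2(z)\operatorname{div}(rp\nabla h)=2\int_{Q_T}wrp\,\nabla L_2(z)\cdot\nabla h,$$
and $|\nabla L_2(z)|\le C$. Apply (6.4) with $F=pb+rm\nabla h$. Then this term is at least
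$$q\mu_T^2\|p\|_\phi^2+q\mu_T\|\nabla p\|_\phi^2-Cq\mu_T\big(\|p\|_\phi^2+\|\nabla h\|_\phi^2\big).$$
Adding the two bounds and $\alpha\|y\|^2$, and choosing $\kappa$ small, we obtain (6.6). $\square$

**Theorem 6.3.** *Assume (6.1), and let $z^*\in H$ solve (1.1) with $\|z^*\|<R$. Choose*

$$
w=\delta^{2f(t)},\qquad f(t)=\frac{1-e^{-c_2Rt}}{1-e^{-c_2RT}},\qquad q=\ell^{-3/2},\qquad\alpha=\ell\delta^2.
$$

*Let $\gamma\in(0,1)$, and let $\delta$ be sufficiently small. Then, for all data with the noise level $\delta$, the functional $J$ is strongly convex on $B(R)$, and its minimizer there satisfies*

$$
\|\hat z-z^*\|_{H^{1,0}(Q_{\gamma T})}\le\delta^{\,(1-\gamma)\exp(-c_2R\gamma T)}.
\tag{6.7}
$$

*Proof.* Here $\phi=\ell f$, and (6.5) holds for small $\delta$. The pair $\tilde z=z^*+z_0-z_0^*$ belongs to $B(R)$. Since $w\le1$, we have $J(\tilde z)\le C\ell\delta^2$.

Let $y=\tilde z-\hat z$. Then $J'(\hat z)y\ge0$, so Taylor's formula and (6.6) give
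$$q\,\delta^{2f(\gamma T)}\|y\|^2_{H^{1,0}(Q_{\gamma T})}\le J(\tilde z)\le C\ell\delta^2.$$
Thus the error is at most $C\ell^{5/4}\delta^{1-f(\gamma T)}$. By the strict concavity of $1-e^{-x}$,
$$1-f(\gamma T)=e^{-c_2R\gamma T}\,\frac{1-e^{-c_2R(1-\gamma)T}}{1-e^{-c_2RT}}>(1-\gamma)e^{-c_2R\gamma T}.$$
The strict inequality absorbs the factor $C\ell^{5/4}$. $\square$

**Remark 6.4.** Under (2.2) and (5.1), the best exponent $\theta$ in the Accuracy Problem therefore satisfies
$$(1-\gamma)e^{-c_2R\gamma T}\le\theta\le6k\,e^{-c_1R\gamma T},$$
provided that $R\ge1$. In particular, for large $R$, the longest time interval on which a convexification functional can guarantee the rate $\sqrt\delta$ has a length of the order $1/R$.

## 7. Two Particular Functionals

### 7.1. The functional of Klibanov, McGoff and Truong

Fix $a>1$, $d>0$ and $c>2$ with $c^2\ge2(T+c)$. The functional of [10] is (1.2) with

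$$
w=e^{-2ac^\lambda}\exp\big[2(T-t+c)^\lambda\big],\qquad q=\frac d{\lambda(T+c)^{\lambda-1}},\qquad\alpha\ge2e^{-(a-1)c^\lambda}.
\tag{7.1}
$$

As $\lambda\to\infty$, it becomes convex on every ball. By Theorem 5.1, this rules out every Hölder rate, even when the minimization is performed on a fixed ball.

**Theorem 7.1.** *Assume (2.2). Fix a search set $\mathcal S$ and numbers $\gamma\in(0,1)$, $\theta>0$. For every sufficiently small $\delta$ there are data with the noise level $\delta$ such that, for all $\lambda\ge1$ and all $\alpha$ in (7.1), every minimizer of $J$ on $\mathcal S$ satisfies*
$$\|\hat z-z^*\|_{L_2(Q_{\gamma T})}\ge\delta^\theta.$$

*Proof.* Choose $R\ge1$ so large that (5.1) holds, $\mathcal S\subset B(R)$ for small $\delta$, and $6ke^{-c_1R\gamma T}\le\theta$. Take the data (5.11) for this $R$.

For the weight (7.1) we have $\mu=\lambda(T-t+c)^{\lambda-1}$. Hence

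$$
-\frac{\mu'}\mu\ge\frac{\lambda-1}{T+c},\qquad q\mu_T=d\Big(\frac c{T+c}\Big)^{\lambda-1},\qquad q\mu_T^2\ge d\lambda2^{\lambda-1},\qquad\frac{w(T)}\alpha\le e^{-(a-1)c^\lambda}.
$$

So (6.5) holds for all $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $\delta$. For these $\lambda$ the functional is convex on $B(R)$. Also, $q\le d\le\ell$ for small $\delta$. Thus Theorem 5.1 applies.

For $1\le\lambda\le\lambda_0$, the ratio $w/\alpha$ is bounded independently of $\delta$. Then (5.4) and (5.3) bound the error from below by a positive constant. $\square$

The minimizer in [10, Theorem 6.1] is taken over a search set with $\vartheta=1$. Our data satisfy the hypotheses of that theorem when its radius is large. Hence the rate $\sqrt\delta$ stated there fails for every $\gamma$.

The gap is in the last estimate of its proof, where $\exp[-(T(1-\gamma)+c)^\lambda]$ is bounded by $C\delta$. That proof uses $\delta=\exp[-3(T+c)^\lambda]$, and with this choice the former quantity decays more slowly than every power of $\delta$. The term $\sqrt\delta$ in [10, Theorem 7.1] is derived from the same estimate.

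### 7.2. The unweighted functional

The next statement is included only for comparison. It combines the change of unknowns of [4] with a weighted form of the classical logarithmic convexity argument [1].

**Proposition 7.2.** *Let $r\ne0$ be a constant, let $K$ be bounded, and let $z^*\in H$ solve (1.1) with $\|z^*\|<R$. Take $w=q=1$ and $\alpha=\delta^2$. For small $\delta$ and all data with the noise level $\delta$, every global minimizer of $J$ on $B(R)$ satisfies*
$$\|\hat z-z^*\|_{H^{1,0}(Q_{\gamma T})}\le C\sqrt\ell\,\delta^{1-\gamma}.$$

*Proof.* Let $\tilde z=z^*+z_0-z_0^*$. Since $J(\hat z)\le J(\tilde z)\le C\delta^2$, the residuals of both pairs are $O(\delta)$ in $L_2(Q_T)$. For any pair $z$, the functions $\xi=e^{-ru/2}$ and $\eta=m/\xi$ satisfy

$$
P\xi=\frac r2\,\xi\big(\mathcal K(\xi\eta)-L_1(z)\big),\qquad
\eta_t-\Delta\eta=\frac{L_2(z)}\xi-\frac r2\,\eta\big(\mathcal K(\xi\eta)-L_1(z)\big).
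$$

Put $h=\hat\xi-\tilde\xi$ and $p=\hat\eta-\tilde\eta$. These functions have zero initial and Neumann data. For every $\phi\ge0$,
$$\|Ph\|_\phi^2+\|p_t-\Delta p\|_\phi^2\le C_2\big(\|h\|_\phi^2+\|p\|_\phi^2+\delta^2\big),$$
where $C_2$ does not depend on $\phi$.

Take $\phi=\ell t/T-(C_2+1)t^2/2$. For small $\delta$ we have $\phi\ge0$, $-\mu'=C_2+1\le\mu_T$ and $e^{-2\phi(T)}\le C\delta^2$. Estimates (6.2) and (6.4), with $b=F=0$, give
$$\|Sv\|^2_{L_2(Q_T)}+\|h\|_\phi^2+\|p\|_\phi^2+\|\nabla p\|_\phi^2\le C\delta^2.$$
By (6.3), $\|\nabla h\|_\phi^2\le C\ell\delta^2$. Since $e^{-\phi}\ge\delta^\gamma$ in $Q_{\gamma T}$, we obtain the required bound for $(h,p)$.

Finally, on $B(R)$ the functions $\xi$, $1/\xi$ and $\eta$ are bounded in $C^1$. Hence the passage back to $(u,m)$ is Lipschitz in $H^{1,0}$. $\square$

**Remark 7.3.** We list the limits of these results.

1. The lower bound is proved for constant $r$ and $K$. This suffices to limit any accuracy theorem for the class of coefficients of [10], but we do not prove it for each nonconstant pair $r,K$.
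2. The constants $c_1$ and $c_2$ are not matched, and nothing is claimed about the loss for small $R$.
3. Theorem 5.1 concerns minimizers of (1.2), (1.3). It does not cover other unknowns, other norms of the residuals, or a subsequent local refinement of the minimizer.
4. All accuracy statements are asymptotic as $\delta\to0$. They do not contradict the computations of [3, 10] at fixed noise levels.
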